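# Bounding the VC-Dimension of Inflated Polynomials by Counting Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Watkins's theorem that inflated polynomials of degree at most $p$ in $d$ variables, with arbitrary radius, have VC-dimension $O(d\,p^{O(d)})$. For $p\ge2$ we obtain the explicit bound $(4d+10)\,n\log_2 n$, where $n=\binom{d+p}{d}+1$. The proof uses calculus and two counts of monomials. It needs no decision procedure, quantifier elimination, sign-pattern theorem, or Bézout theorem. Using a known result on half-spaces, we also show that for each fixed $d\ge4$ the bound has the correct order of growth, $p^d\log p$.

# Chapter 1. Introduction

A bound on VC-dimension controls the size of samples needed in learning theory and computational geometry. Such bounds are routine for ranges given by explicit polynomial inequalities. An inflated polynomial, the set of points within distance $r$ of the graph of a polynomial, is not given in this way: membership asks whether *there exists* a nearby point on the graph.

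Answering a question of Phillips, Watkins [11, Theorem 8] bounded the VC-dimension of these ranges by $O(d\,p^{O(d)})$; see also [12]. That proof handles the quantifier with an algorithm for the existential theory of the reals. It then applies a circuit theorem, which rests on Warren's bound for sign patterns.

We prove the theorem without either tool, by reversing the question. Finding the nearest point on a given graph is hard. Writing down all graphs that are tangent to a sphere with a given center is easy, and Taylor's formula does it in one line. The rest is counting monomials.

The thesis [11] also gives two sharper figures which its arguments do not establish (see Section 2.2). One is $O(dp^d)$, which we show is false for each fixed $d\ge4$. The other is a separate bound of $O(p)$ for $d=1$. We prove this only for a fixed radius. For $d=1$ and a variable radius our bound is $O(p\log p)$.

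Chapter 2 fixes notation and reviews prior work. Chapter 3 contains the results, with the entire proof of the main theorem in Section 3.3. Chapter 4 records the consequence for learning.

# Chapter 2. Background, Definitions, and Prior Work

## 2.1 Definitions

Throughout, $d,p\ge1$ are integers and $|\cdot|$ is the Euclidean norm.

**Definition 1 (Inflated Polynomials).** For $P\in\mathbb R[X_1,\dots,X_d]$ and $r\ge0$, let $T(P,r)\subseteq\mathbb R^{d+1}$ be the Minkowski sum of the graph of $P$ and the closed ball of radius $r$ about the origin. Let
$$\mathcal M_p=\{T(P,r):\deg P\le p,\ r\ge0\}.$$

**Definition 2 (VC-Dimension).** A family $\mathcal R$ of sets *shatters* a finite set $Y$ if every subset of $Y$ equals $Y\cap R$ for some $R\in\mathcal R$. The *VC-dimension* of $\mathcal R$ is the supremum of the sizes of the sets it shatters.

**Definition 3 (Parameter Space).** By listing coefficients, we identify the pairs $(P,t)$, where $\deg P\le p$ and $t\in\mathbb R$, with the points of $\mathbb R^n$, where
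$$n=\binom{d+p}{d}+1.$$
The coordinate $t$ plays the role of the squared radius.

## 2.2 Methods of Bounding VC-Dimension

**Circuits.** Goldberg and Jerrum [5] bound VC-dimension by counting regions of parameter space with Warren's theorem [10]. In the form given in [1], ranges with $n$ real parameters whose membership test takes $\tau$ arithmetic operations and comparisons have VC-dimension at most $4n(\tau+2)$. Watkins combines this with a decision procedure [2, 8] for which $\tau=p^{O(d)}$ when $p\ge 2$.

In doing so, [11] uses the number of variables $d$ where the circuit theorem requires the number of parameters $n$. This does not harm its Theorem 8, since $n=p^{O(d)}$ for $p\ge2$. It does affect the figure $O(dp^d)$ at the end of that proof, and the univariate bound $O(p)$ in its Theorem 7.

**Quantifier elimination.** Goldberg and Jerrum also treat quantified formulas, by applying quantitative quantifier elimination and then Warren's theorem. Filmus et al. [4] recently took the same route for neighborhoods of semialgebraic classifiers. This is the most direct earlier route to the theorem that we know, and it too rests on two substantial results of real algebraic geometry.

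**Composition.** If two families have VC-dimension at most $\nu$, where $\nu\ge1$, then the intersections of a set from one with a set from the other have VC-dimension at most $10\nu$. Indeed, by Sauer's lemma [1], a shattered set of size $m\ge\nu$ satisfies $2^m\le(em/\nu)^{2\nu}$. We use this only for the case $p=1$ and in Section 3.5.

## 2.3 Sources of the Ideas

We keep the parameter-space viewpoint of [5]. Lemma 1 adapts the classical device of parametrizing a discriminant through its point of tangency [6]. Algebraic equations satisfied by the distance to a variety are studied in [13]. Lemma 2 is the usual dimension count of the polynomial method [9]. Lemma 3 is a weak form of a bound of Warren [10]. We prove it by perturbing with a sum of high even powers, a known device found in [2] and in the work of Hanzon and Jibetean [7].

Our contribution is the observation that the parametrization in Lemma 1 makes it unnecessary to decide or eliminate the quantifier.

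# Chapter 3. Main Results

## 3.1 Problem Statement

**Problem 1.** Bound the VC-dimension of $(\mathbb R^{d+1},\mathcal M_p)$ by $O(d\,p^{O(d)})$ using only calculus and linear algebra.

## 3.2 Our Approach

Each sample point determines a *wall* in parameter space, separating the ranges that contain it from those that do not. We cover each wall by the image of an explicit polynomial map in $n-1$ variables. Counting monomials gives one polynomial that vanishes on the walls of all $m$ sample points. Counting monomials again shows that these walls cannot separate $2^m$ regions unless $m$ is small.

## 3.3 Proof of the Upper Bound

For $w=(u,v)\in\mathbb R^d\times\mathbb R$, the squared distance from $w$ to the graph of $P$ is
$$f_w(P)=\min_{x\in\mathbb R^d}\Big(|x-u|^2+(P(x)-v)^2\Big).$$
Comparison with $x=u$ shows that only points with $|x-u|\le|P(u)-v|$ matter. So, locally in $P$, this is a minimum over a fixed compact ball. It is therefore attained and continuous in $P$.

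We have $w\in T(P,r)$ exactly when $f_w(P)\le r^2$. The *wall* of $w$ is the set $\{(P,t)\in\mathbb R^n:t=f_w(P)\}$.

**Lemma 1 (Parametrizing a Wall).** *Let $p\ge2$ and $\ell=n-d-2$. The wall of $w$ lies in the image of a polynomial map*
$$\Phi_w:\mathbb R\times\mathbb R^d\times\mathbb R^\ell\to\mathbb R^n .$$
*Each coordinate of $\Phi_w(h,g,C)$ has total degree at most $1$ in $C$, and degree at most $p$ in each of $h,g_1,\dots,g_d$.*

*Proof.* Let $(P,t)$ be on the wall and let $x$ attain the minimum. Put $h=P(x)-v$ and $g=\nabla P(x)$. The gradient of the minimized function vanishes at $x$, which says that $x=u-hg$. Expanding $P$ about $x$ gives
$$
\begin{aligned}
P(X)&=v+h+g\cdot(X-u+hg)+C(X-u+hg),\\
t&=h^2\,(1+|g|^2),
\end{aligned}
$$
where $C$ is a polynomial containing only monomials of degrees $2,\dots,p$. Identify $C$ with its $\binom{d+p}{d}-d-1=\ell$ coefficients. The two right-hand sides define $\Phi_w$, and the degree bounds can be read from them. ∎

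**Lemma 2 (One Equation for All Walls).** *Let $p\ge2$, $m\ge1$, and $k=m\,n^{2d+3}$. For any $m$ points of $\mathbb R^{d+1}$, some nonzero polynomial $G$ on $\mathbb R^n$ of degree at most $k$ vanishes on all their walls.*

*Proof.* It suffices to make $G\circ\Phi_w$ identically zero for each of the points $w$. This polynomial has total degree at most $k$ in $C$, and degree at most $pk<nk$ in each of its other $d+1$ variables. Setting all its coefficients to zero, for every $w$, imposes at most
$$m\binom{k+\ell}{\ell}(nk)^{d+1}$$
homogeneous linear equations on the coefficients of $G$. The number of unknowns is
$$
\binom{k+n}{n}=\binom{k+\ell}{\ell}\prod_{j=\ell+1}^{n}\frac{k+j}{j}
>\binom{k+\ell}{\ell}\Big(\frac kn\Big)^{d+2}
=m\binom{k+\ell}{\ell}(nk)^{d+1}.
$$
So there is a nonzero solution. ∎

**Lemma 3 (Counting Regions).** *Let $U_1,\dots,U_M\subseteq\mathbb R^n$ be disjoint nonempty open sets. If a nonzero polynomial $G$ of degree at most $k$ vanishes on all their boundaries, then $M\le(2k+1)^n$.*

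*Proof.* Each $U_i$ contains a point where $G\ne0$. Choose $\varepsilon>0$ so small that
$$H(z)=G(z)^2-\varepsilon\sum_{j=1}^n z_j^{2k+2}$$
is positive at these $M$ points. Since $H(z)\to-\infty$ as $|z|\to\infty$, the function $H$ attains a positive maximum on the closure of each $U_i$. On the boundary $H\le0$, so this maximum lies inside $U_i$. We obtain a set $B$ of $M$ distinct critical points of $H$, and on $B$,
$$z_j^{2k+1}=\frac{G\,\partial_jG}{(k+1)\varepsilon}\qquad(j=1,\dots,n).$$

The right-hand side has degree less than $2k+1$. So any monomial with an exponent above $2k$ agrees on $B$ with a polynomial of smaller total degree. By induction, every polynomial agrees on $B$ with a linear combination of the $(2k+1)^n$ monomials whose exponents are all at most $2k$.

Every function on a finite set is the restriction of a polynomial. These monomials therefore span the $M$-dimensional space $\mathbb R^B$. ∎

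**Theorem 1 (Main Theorem).** *For all $d,p\ge1$, the VC-dimension of $(\mathbb R^{d+1},\mathcal M_p)$ is $O(d\,p^{O(d)})$. For $p\ge2$ it is at most*
$$(4d+10)\,n\log_2n\;\le\;14\,d\,p^{4d}.$$

*Proof.* For $p=1$ each range is an intersection of two half-spaces. Half-spaces in $\mathbb R^{d+1}$ have VC-dimension $d+2$, so composition gives $O(d)$.

Now let $p\ge2$, so that $n\ge4$. Let $Y$ be a shattered set of $m\ge1$ points. For $S\subseteq Y$ put
$$U_S=\{(P,t): f_w(P)<t\text{ for all }w\in S,\ \ f_w(P)>t\text{ for all }w\in Y\setminus S\}.$$
These $2^m$ sets are open and disjoint. They are nonempty, because if $Y\cap T(P,r)=S$ then $(P,r^2+\eta)\in U_S$ for small $\eta>0$. At a boundary point of $U_S$ one of the inequalities becomes an equality, so that point lies on the wall of some $w\in Y$. Lemmas 2 and 3 give
$$2^m\le(2k+1)^n\le\big(3m\,n^{2d+3}\big)^n.$$

With $y=m/n$, this reads $2^y\le3y\,n^{2d+4}$. Since $3y\le4\cdot2^{y/2}$ for all $y\ge 0$, and $4\le n$, we get $2^{y/2}\le n^{2d+5}$. Thus $m\le(4d+10)\,n\log_2n$. The last inequality of the theorem follows from $\log_2n\le n$ and $n\le(p+1)^d+1\le p^{2d}$. ∎

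This completes the proof of the main theorem. The next two sections concern the sharper figures in [11].

## 3.4 Lower Bound with Interpolation

For fixed $d$, Theorem 1 gives $O(p^d\log p)$. To show that the logarithm is needed when $d\ge4$, we use a theorem of Csikós, Mustafa, and Kupavskii [3]: *for $d\ge4$ and $K\ge2$, unions of $K$ half-spaces shatter some set of $\Omega(dK\log K)$ points in $\mathbb R^d$.*

**Theorem 2.** *For each fixed $d\ge4$, the VC-dimension of $(\mathbb R^{d+1},\mathcal M_p)$ is $\Theta(p^d\log p)$ as $p\to\infty$. In particular, it is not $O(dp^d)$.*

*Proof.* Only the lower bound remains. Let $p\ge4$, $s=\lfloor p/2\rfloor-1$, and $K=\binom{d+s}{d}=\Theta(p^d)$. Let $Y\subseteq\mathbb R^d$ be the finite set given by [3]. We show that $\mathcal M_p$ shatters $Y\times\{0\}$.

Fix $S\subseteq Y$. Take $K$ half-spaces whose union meets $Y$ in $S$, shifted slightly so that their boundaries miss $Y$. Approximating them by balls of one large radius $r$ gives centers $z_1,\dots,z_K$ such that
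$$\min_i|y-z_i|<r\quad(y\in S),\qquad \min_i|y-z_i|>r\quad(y\in Y\setminus S).$$

These inequalities survive small changes of the centers. The determinant for interpolation in degree at most $s$ is a nonzero polynomial in the centers, so we may assume that it does not vanish. Let $L_1,\dots,L_K$ be the Lagrange polynomials, of degree at most $s$, with $L_i(z_j)=\delta_{ij}$. They sum to $1$, so they have no common zero. Hence
$$Q(x)=\sum_{i=1}^K L_i(x)^2\,|x-z_i|^2$$
is nonnegative, has degree at most $p$, and vanishes exactly at the centers.

If $y\in S$, then $(y,0)$ is within $r$ of some $(z_i,0)$, so it lies in $T(\lambda Q,r)$ for every $\lambda$. If $y\in Y\setminus S$, then $Q$ has a positive minimum on the closed ball of radius $r$ about $y$. For all large $\lambda$ we have $\lambda Q>r$ on that ball, and so $(y,0)\notin T(\lambda Q,r)$. ∎

## 3.5 Univariate Polynomials with a Fixed Radius

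**Theorem 3.** *Let $d=1$ and fix $r>0$. The family $\{T(P,r):\deg P\le p\}$ has VC-dimension at most $10(p+1)$.*

*Proof.* Define the convex function $\beta(s)=-\sqrt{r^2-s^2}$ for $|s|\le r$, with $\beta(s)=+\infty$ otherwise. Say that $P$ *passes under* $w=(u,v)$ if
$$P(x)<b_w(x):=v+\beta(x-u)\quad\text{for all }x.$$
Define *passes over* symmetrically. By continuity, $w\in T(P,r)$ exactly when $P$ passes neither under nor over $w$. Complements preserve VC-dimension. By symmetry and composition, it suffices to show that the sets $\{w:P\text{ passes under }w\}$ cannot shatter $p+2$ points.

Suppose they shatter points $w_i=(u_i,v_i)$ with $u_1\le\dots\le u_{p+2}$, and write $b_i=b_{w_i}$. Let $P$ pass under exactly the even-numbered points, and $Q$ under exactly the odd-numbered ones. Choose $x_i$ with $P(x_i)\ge b_i(x_i)$ for odd $i$, and with $Q(x_i)\ge b_i(x_i)$ for even $i$.

Then $(P-Q)(x_i)$ is positive for odd $i$ and negative for even $i$. Also $b_i(x_i)<b_j(x_i)$ whenever $|i-j|=1$. Adding two of these inequalities gives
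$$\beta(x_i-u_i)+\beta(x_{i+1}-u_{i+1})<\beta(x_i-u_{i+1})+\beta(x_{i+1}-u_i).$$
If $x_i\ge x_{i+1}$, the two arguments on the right lie between those on the left and have the same sum, which contradicts convexity. So $x_1<\dots<x_{p+2}$. Then $P-Q$ changes sign $p+1$ times, which is impossible in degree at most $p$. ∎

# Chapter 4. Applications

Consider classifiers that label a point $1$ exactly when it lies in a chosen inflated polynomial. For a class of VC-dimension $\nu$, minimizing the error on $O(\varepsilon^{-2}(\nu+\log(1/\delta)))$ independent samples gives error within $\varepsilon$ of the best in the class, with probability at least $1-\delta$ [1]. By Theorem 1, for $p\ge2$ it suffices to take
$$O\!\left(\frac{d\,n\log n+\log(1/\delta)}{\varepsilon^2}\right)$$
samples, even when the radius is learned along with the polynomial.

# Chapter 5. Conclusion

The bound $O(d\,p^{O(d)})$ follows from one Taylor expansion and two counts of monomials. For each fixed $d\ge4$, the same argument gives the optimal order of growth in $p$. We have not determined whether the factor $\log p$ is needed when $d\le3$ and the radius varies.
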